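\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf Proof of #1:}}{\qed\par\medskip}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dtv}{\mathrm{d_{TV}}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Pr}{\operatorname{\mathbf{Pr}}}

\title{Stochastic knapsack on a common support:\\ ETH lower bounds and the role of rational rank}
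\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the stochastic knapsack problem, items have profits and independent random sizes, and one seeks a most profitable set that overflows a given capacity with probability at most $p$. When all sizes lie in a common set $A$ of $k$ points, De (SODA 2018) gave a scheme that only relaxes $p$ to $p+\epsilon$. For fixed $k$ it runs in time $(n/\epsilon)^{O(\log^{k+1}(1/\epsilon))}$. We study how far this can be improved. Write $\Lambda=\log(1/\epsilon)/\log\log(1/\epsilon)$.
\begin{itemize}
\item[(i)] Under the Exponential Time Hypothesis (ETH), for every $k\ge3$ there is a fixed set of $k$ algebraic numbers for which no scheme runs in time $2^{o(n)}(1/\epsilon)^{o(\Lambda^{\lfloor(k-1)/2\rfloor})}$. This holds even if the profit and the capacity are relaxed too. The power of the logarithm in De's bound must therefore grow linearly with $k$.
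\item[(ii)] For a fixed set $A$ of algebraic numbers whose differences span a space of dimension $r\ge2$ over $\mathbb{Q}$, we give a scheme with De's guarantee and running time $\mathsf{poly}(n)\cdot(1/\epsilon)^{O(\Lambda^r)}$.
\item[(iii)] If such a set $A$ is also symmetric about one of its points, then under ETH this dependence on $\epsilon$ is optimal up to the constant in the exponent.
\end{itemize}
The lower bound stores a formula in the moments of a weighted point set by Chinese remaindering. A single chance constraint then tests all these moments at once, through the return probability of a symmetric random walk.
\end{abstract}

\section{Introduction}

The chance-constrained, or fixed-set, stochastic knapsack problem asks for a most profitable set of items whose random total size exceeds a capacity with probability at most $p$. De~\cite{De18} designed approximation schemes for it that leave the capacity untouched. One of them handles sizes that all take values in the same $k$-point set. It enumerates the possible low-order moments of an optimal solution and finds the best set with those moments by dynamic programming. The running time is quasi-polynomial, and the degree of the quasi-polynomial grows with $k$.

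It is not evident that this cost is inherent, for two reasons.
\begin{enumerate}
\item Moment matching reproduces the entire distribution of the total size, whereas the problem concerns a single tail probability. The known lower bounds on the number of essentially different distributions~\cite{DDKT16,DKS16b} constrain only algorithms that list those distributions.
\item No hardness is inherited from ordinary knapsack, which is solvable in polynomial time when there are only $k$ sizes. De remarks that he knows of no hardness results for the stochastic problem beyond the inherited ones.
\end{enumerate}
We show that one tail probability can test all the moments at once, and that the degree must grow linearly with $k$ unless ETH fails. For a natural family of supports we determine the optimal exponent up to a constant factor. It is governed by the dimension of the support over the rationals.

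\subsection{Our results}

\begin{definition}
An instance of stochastic knapsack \emph{over} a finite set $A\subset\R_{\ge0}$ consists of a capacity $C>0$, a number $p\in(0,1]$, and items $(\bX_i,v_i)$ for $i\in[n]$. The sizes $\bX_i$ are independent and take values in $A$, and the profits $v_i$ are positive. Write $\bX_S=\sum_{i\in S}\bX_i$ and $v(S)=\sum_{i\in S}v_i$, and let
\[
\mathsf{OPT}=\max\{v(S):\Pr[\bX_S>C]\le p\}.
\]
A set $S$ is an \emph{$(\epsilon,0)$ approximation} if $\Pr[\bX_S>C]\le p+\epsilon$ and $v(S)\ge\mathsf{OPT}$. It is an \emph{$\epsilon$-relaxed solution} if $\Pr[\bX_S>(1+\epsilon)C]\le p+\epsilon$ and $v(S)\ge(1-\epsilon)\mathsf{OPT}$.
\end{definition}

Our algorithm achieves the first guarantee. Our lower bound applies even to the second, weaker one.

All probabilities, profits and capacities are rational. The set $A$ is either a fixed set of algebraic numbers or a set of rationals given in the input. Running times omit a factor polynomial in the input length. We take $\epsilon$ to be sufficiently small and write
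\[
\Lambda=\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.
\]

\begin{definition}
The \emph{rank} of $A$ is the dimension of the $\mathbb{Q}$-span of $A-A$. An \emph{$r$-cross} is a set $\{a_0,a_0\pm a_1,\ldots,a_0\pm a_r\}$ of $2r+1$ distinct non-negative numbers, where $a_1,\ldots,a_r>0$. It is \emph{independent} if $a_1,\ldots,a_r$ are linearly independent over $\mathbb{Q}$.
\end{definition}

For example, $a_0=2$ and $a_s=2^{(s-1)/r}$ give an independent $r$-cross.

\subsubsection{A lower bound for crosses}

\begin{theorem}\label{thm:lower}
Assume ETH. For every $r\ge1$ there is a $c>0$ such that no algorithm finds $\epsilon$-relaxed solutions in time
\[
O\big(2^{cn}\cdot(1/\epsilon)^{c\Lambda^r}\big)
\]
in either of the following settings.
\begin{itemize}
\item[(a)] $A$ is any fixed set of algebraic numbers that contains an independent $r$-cross.
\item[(b)] $A$ is an $r$-cross given in the input, consisting of integers bounded by $n^{O(r)}$.
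\end{itemize}
\end{theorem}

In the hard instances, every size is symmetric about $a_0$ and has mass at least $1/(9r)$ on each point of the cross. All profits are $1\pm O(1/n)$, the relevant value of $p$ is slightly above $1/2$, and $\epsilon=2^{-n^{\Theta(1)}}$.

For fixed $k=|A|$, De's scheme runs in time $(n/\epsilon)^{O(\log^{k+1}(1/\epsilon))}$. By Theorem~\ref{thm:lower}, under ETH the power $k+1$ cannot be replaced by any number below $\lfloor(k-1)/2\rfloor$ when $k\ge3$.

\subsubsection{An approximation scheme governed by the rank}

Call $B\subset\Z^r$ a \emph{model} of $A$ if some affine map $\R^r\to\R$ restricts to a bijection from $B$ to $A$. A set of rank $r$ has a model in $\Z^r$, because the group generated by $A-A$ is free abelian of rank $r$. Every $k$-point set has the model $\{0,e_1,\ldots,e_{k-1}\}$, and every $r$-cross has the model $\{0,\pm e_1,\ldots,\pm e_r\}$.

\begin{theorem}\label{thm:upper}
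Fix $B\subset\Z^r$ with $|B|=k\ge2$. For instances over a set $A$ with model $B$ (the bijection being given), an $(\epsilon,0)$ approximation can be found deterministically in time
\[
n^{O(k^3)}\cdot(1/\epsilon)^{O_B(\Lambda^r)}\ \text{ if } r\ge2,
\qquad
n^{O(k^3)}\cdot(1/\epsilon)^{O_B(\log(1/\epsilon))}\ \text{ if } r=1.
\]
\end{theorem}

\subsubsection{Matching bounds for symmetric supports}

Suppose that $A$ has rank $r$ and is symmetric about a point $a_0\in A$. A basis chosen from the positive elements of $A-a_0$ exhibits an independent $r$-cross in $A$. The two theorems therefore give the following.

\begin{corollary}
Assume ETH and let $r\ge2$. Let $A$ be a fixed set of algebraic numbers that has rank $r$ and is symmetric about one of its points. Then $(\epsilon,0)$ approximations over $A$ can be found in time $\mathsf{poly}(n)\cdot(1/\epsilon)^{O(\Lambda^r)}$, but not in time $\mathsf{poly}(n)\cdot(1/\epsilon)^{o(\Lambda^r)}$. The same holds if $A$ is a symmetric set of $2r+1$ integers given in the input.
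\end{corollary}

Thus, under ETH, the problem over $\{2-\sqrt2,1,2,3,2+\sqrt2\}$ is strictly harder than the problem over $\{0,1,2,3,4\}$.

Two gaps remain. For $r=1$, the exponents in our theorems differ by a factor of $\log\log(1/\epsilon)$. For the worst support of size $k\ge3$, we only place the power of $\Lambda$ between $\lfloor(k-1)/2\rfloor$ and $k-1$. We prove no lower bound for two-point supports.

\subsection*{Prior work}

The problem goes back to Kleinberg, Rabani and Tardos~\cite{KRT97} and to Goel and Indyk~\cite{GI99}. Bhalgat, Goel and Khanna~\cite{BGK11} and Li and Yuan~\cite{LY13} gave approximation schemes for general distributions with a relaxed capacity. De~\cite{De18} obtained $(\epsilon,0)$ approximations in time $\mathsf{poly}(n)(1/\epsilon)^{O(\log^2(1/\epsilon))}$ for Bernoulli sizes, and in the time quoted above for a common support. He used the moment matching theorems of~\cite{DP15,DKT15}.

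The closest quantitative results concern covers in total variation distance. Diakonikolas, Kane and Stewart~\cite{DKS16b} showed that, for fixed $k\ge3$, the $\epsilon$-dependence of the cover size of Poisson multinomial distributions is $(1/\epsilon)^{\Theta(\Lambda^{k-1})}$. Daskalakis, De, Kamath and Tzamos~\cite{DDKT16} independently obtained bounds of a similar form. For sums of bounded integer variables the dependence is $(1/\epsilon)^{\Theta(\log(1/\epsilon))}$~\cite{DKS16a}. Sums over a small common support have also been studied in learning theory~\cite{DLS18}.

We owe two ideas to~\cite{DKS16b}. First, Theorem~\ref{thm:upper} uses their method of expanding the logarithm of the Fourier transform where the transform is not negligible. Its cases $r=1$ and $r=k-1$ are what the covers of~\cite{DKS16a,DKS16b} lead one to expect, and the new point is the dependence on the rank. Second, our hard items resemble their cover lower bound, which perturbs grid points and detects a difference in moments by Cauchy's formula.

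Our intermediate problem is a weighted, multivariate relative of Moments Subset Sum. Gandikota, Ghazi and Grigorescu~\cite{GGG18}, and recently Wan and Zhang~\cite{WZ26}, used that problem to prove hardness of Reed--Solomon decoding. Auxiliary elements that repair the higher moments already appear in~\cite{GGG18}. For a tight bound we need a reduction of linear size with short numbers, and we use a different encoding. Finally, using strict convexity to turn one subset sum equation into a stochastic selection problem is a known device; see Goldberg and Rudolf~\cite{GR17}. We apply it to polynomially many equations simultaneously.

\subsection*{Overview of our techniques}

\textbf{Proof overview of Theorem~\ref{thm:lower}:}
In $r$ variables there are about $D^r$ moments of degree below $D$. At accuracy $\epsilon=D^{-\Theta(D)}$, each can hold about $D\log D$ bits. We fill this space, up to a constant factor, with a formula of size $\Theta(D^{r+1}\log D)$.

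The difficulty is that a variable should touch only a few constraints, while a point contributes to every moment. We obtain locality by working modulo $\Theta(D)$ small primes. Modulo each prime, the moments reveal the total weight at each of $\Theta(D^r)$ sites. By the Chinese remainder theorem, one point with $O(\log D)$-bit coordinates can occupy prescribed sites modulo four different primes. Its weight is divisible by all the other primes, so they do not see it.

Next we turn the points into symmetric items and put the capacity just below the center of the total size. The overflow probability becomes $\frac12+\frac12\Pr[\bW_S=0]$, where $\bW_S$ is the endpoint of a random walk on $\Z^r$. The steps have positive characteristic functions, so $\Pr[\bW_S=0]$ is an average of exponentials of linear functions of the indicator vector of $S$. It is therefore convex in that vector. We choose the profits to be its tangent at the desired moments. A set that misses one of these moments then pays a quadratic penalty, which is much larger than $\epsilon$.

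\medskip\noindent\textbf{Proof overview of Theorem~\ref{thm:upper}:}
All but $\mathsf{poly}(1/\epsilon)$ items of a solution matter only through their first two moments. This separates the dependence on $n$ from the dependence on $\epsilon$. After a few more items are set aside, the logarithm of the characteristic function of the rest is essentially a trigonometric polynomial in $r$ variables. For $r\ge2$ its degree is $O(\Lambda)$, so it has $O(\Lambda^r)$ coefficients. This bounds the table of a dynamic program.

\section{Some basics of probability and complexity}

\subsubsection*{Characteristic functions}
For a $\Z^d$-valued random variable $\bW$, let $\phi(\theta)=\E[e^{\mathrm{i}\ip{\theta}{\bW}}]$. We write $\E_\theta$ for the average over $[-\pi,\pi]^d$. We use Parseval's identity and the inversion formula $\Pr[\bW=x]=\E_\theta[\phi(\theta)e^{-\mathrm{i}\ip{\theta}{x}}]$. The total variation distance $\dtv$ does not increase when both variables are passed through the same map, or when the same independent variable is added to both.

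\subsubsection*{The Exponential Time Hypothesis}
ETH asserts that, for some $c>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{cn})$. Call a CNF formula \emph{sparse} if every clause has at most three literals, on distinct variables, and every variable occurs in at most three clauses. Its \emph{size} is the number of variables plus the number of clauses. The sparsification lemma~\cite{IPZ01} and the linear-size reduction of Tovey~\cite{Tov84} give the following.

\begin{fact}\label{fact:eth}
Under ETH there is a $c_0>0$ such that satisfiability of sparse formulas of size $\nu$ cannot be decided in time $O(2^{c_0\nu})$.
\end{fact}

\subsubsection*{Liouville's inequality}
\begin{fact}\label{fact:liouville}
Let $a\in\R^r$ have algebraic coordinates that are linearly independent over $\mathbb{Q}$. There is a constant $c$ such that $|\ip{a}{x}|\ge(2\|x\|_\infty)^{-c}$ for all nonzero $x\in\Z^r$.
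\end{fact}
\begin{proof}
A fixed integer multiple of $\ip{a}{x}$ is a nonzero algebraic integer in a fixed number field. Its norm has absolute value at least $1$, and each of its conjugates is $O(\|x\|_\infty)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Fix $r\ge1$. Constants in this section may depend on $r$, and the parameter $D$ is sufficiently large. We begin with the intermediate problem.

\begin{definition}
A \emph{moment system} with parameters $(D,\gamma)$, where $\gamma\ge8$ is an integer, consists of
\begin{itemize}
\item points $q_1,\ldots,q_N\in\{0,\ldots,D^8\}^r$, not necessarily distinct, where $D\le N\le D^\gamma$;
\item an integer weight $w_i$ for each $i=(j,\beta)\in[N]\times\{0,1\}$;
\item a target $t:\{0,\ldots,D^8\}^r\to\Z$.
\end{itemize}
We require that $H:=\sum_i|w_i|+\sum_z|t(z)|\le D^{\gamma D}$. For $S\subseteq[N]\times\{0,1\}$ and a polynomial $f$ in $x=(x_1,\ldots,x_r)$, put
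\[
M_S(f)=\sum_{(j,\beta)\in S}w_{j,\beta}f(q_j)-\sum_z t(z)f(z).
\]
The set $S$ is \emph{$d$-null} if $M_S(f)=0$ for every $f$ of total degree less than $d$. It is a \emph{transversal} if it contains exactly one element of each pair $\{(j,0),(j,1)\}$.
\end{definition}

The proof splits into two lemmas.

\begin{lemma}\label{lem:sat}
There are a constant $\gamma$ and a polynomial-time algorithm that maps a sparse formula of sufficiently large size $\nu$ to a moment system with $D^{r+1}\log D=\Theta(\nu)$ and $N=O(\nu)$, such that:
\begin{itemize}
\item[(i)] if the formula is satisfiable, then there is a $3D$-null transversal;
\item[(ii)] if there is any $D$-null set, then the formula is satisfiable.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:knap}
Fix $\gamma$ and consider a moment system. Let $A$ be either a fixed independent $r$-cross of algebraic numbers, or the $r$-cross with $a_s=(2N+1)^{s-1}$ and $a_0=a_r$. In time $D^{O(D)}$ one can compute items over $A$ indexed by $[N]\times\{0,1\}$, a capacity $C$, and a number $\epsilon=D^{-\Theta(D)}$ with $1/\epsilon\in\Z$, of total bit length $D^{O(1)}$, with the following property.

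If there is a $3D$-null transversal, then for some $p\in\{\epsilon,2\epsilon,\ldots,1\}$ every $\epsilon$-relaxed solution is $D$-null.
\end{lemma}

\begin{proofof}{Theorem~\ref{thm:lower}}
Given a sparse formula of size $\nu$, apply both lemmas. Run the assumed algorithm for each of the $1/\epsilon$ values of $p$, and accept if some output is $D$-null. This can be checked on monomials in polynomial time. By the two lemmas, we accept exactly when the formula is satisfiable.

We have $\log(1/\epsilon)=\Theta(D\log D)=o(\nu)$ and $\Lambda=\Theta(D)$. Hence $\Lambda^r\log(1/\epsilon)=\Theta(\nu)$, and also $n=2N=O(\nu)$. The total time is $2^{O(c\nu)+o(\nu)}$, which contradicts Fact~\ref{fact:eth} when $c$ is small enough.
\end{proofof}

\subsection{Proof of Lemma~\ref{lem:sat}}

\paragraph{Linear equations.}
Add two fresh variables for each clause. For each variable $j$, old or fresh, introduce unknowns $\xi_{j,0},\xi_{j,1}\in\{0,1\}$ representing its two literals, together with the equation $\xi_{j,0}+\xi_{j,1}=1$. For a clause with fresh variables $j'$ and $j''$, require that the unknowns of its literals, together with $\xi_{j',1}$ and $\xi_{j'',1}$, sum to $3$. This system is solvable if and only if the formula is satisfiable.

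There are at most $2\nu$ variables and $3\nu$ equations. Write equation $\ell$ as $\sum_{i\in U_\ell}\xi_i=c_\ell$. For any set $S$, the residual $\res_\ell(S)=|S\cap U_\ell|-c_\ell$ has absolute value at most $3$.

An equation involves at most five variables, and a variable is involved in at most four equations. We can therefore color the equations greedily with $16$ colors so that equations sharing a variable get different colors.

\paragraph{Addresses.}
Let $b\ge4$ be the least integer with $b^{r+1}\lfloor\log_4b\rfloor\ge3\nu$, and put $D=rb$. Then $D^{r+1}\log D=\Theta(\nu)$. Choose $16b$ distinct primes in $(3D,D^2]$ and allot $b$ of them to each color. Let $Q\le D^{32D}$ be their product.

Give the equations distinct \emph{addresses} $(m_\ell,z_\ell,h_\ell)$. Here $m_\ell$ is a prime allotted to the color of $\ell$, the site $z_\ell$ lies in $\{0,\ldots,b-1\}^r$, and $0\le h_\ell<\lfloor\log_4b\rfloor$. There are enough addresses by the choice of $b$.

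\paragraph{Main pairs.}
Each variable $j$ contributes one pair. The at most four equations involving $j$ have distinct primes. By the Chinese remainder theorem, applied in each coordinate, there is a point $q_j\in\{0,\ldots,D^8\}^r$ with
\[
q_j\equiv z_\ell\pmod{m_\ell}\qquad\text{for every equation $\ell$ involving $j$.}
\]
Define
\[
w_i=\sum_{\ell:\,i\in U_\ell}4^{h_\ell}\frac{Q}{m_\ell},
\qquad
t(z)=\sum_{\ell:\,z_\ell=z}c_\ell\,4^{h_\ell}\frac{Q}{m_\ell}.
\]
Since $4^{h_\ell}<m_\ell$, all these numbers together sum to at most $4\nu\cdot4Q+3\nu\cdot3Q=25\nu Q$.

\paragraph{Slack pairs.}
Let $L=O(D\log D)$ be the least integer with $2^L>25\nu D^{24rD}$. At each point of the grid $\Gamma=\{0,\ldots,3D-1\}^r$, place $L+1$ further pairs with weights
\[
(0,Q),\ (0,2Q),\ \ldots,\ (0,2^{L-1}Q),\ (0,-2^LQ).
\]
By choosing one element from each of them, we can realize any multiple of $Q$ of absolute value less than $2^LQ$.

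In total $(3D)^r\le N\le2\nu+(3D)^r(L+1)=O(\nu)$, and $H=D^{O(D)}$. So we have a moment system for a suitable constant $\gamma$, and it is computable in polynomial time.

Let $m$ be one of the chosen primes. The slack weights vanish modulo $m$, as do the terms $Q/m_\ell$ with $m_\ell\ne m$. By the choice of the points $q_j$, every set $S$ and every $f\in\Z[x]$ satisfy
\begin{equation}\label{eq:cong}
M_S(f)\equiv\frac Qm\sum_{\ell:\,m_\ell=m}4^{h_\ell}\,\res_\ell(S)\,f(z_\ell)\pmod m.
\end{equation}

\paragraph{Proof of (i).}
A solution of the equations gives a set $S_0$ that has one element from each main pair and has all residuals zero. By~\eqref{eq:cong}, $Q$ divides $M_{S_0}(f)$ for all $f\in\Z[x]$. For $u\in\Gamma$, consider the Lagrange polynomial
\[
f_u(x)=\prod_{s=1}^r\ \prod_{\substack{0\le y<3D\\ y\ne u_s}}\frac{x_s-y}{u_s-y}
=\prod_{s=1}^r\binom{x_s}{u_s}\binom{3D-1-x_s}{3D-1-u_s}.
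\]
It takes integer values on $\Z^r$, so $M_{S_0}(f_u)$ is an integer. Also $((3D)!)^rf_u\in\Z[x]$, and $(3D)!$ is coprime to $Q$. Hence $Q$ divides $M_{S_0}(f_u)$.

On $\{0,\ldots,D^8\}^r$ we have $|f_u|\le D^{24rD}$, so $|M_{S_0}(f_u)|<2^LQ$. Extend $S_0$ to a transversal $S$ whose slack weights at $u$ add up to $-M_{S_0}(f_u)$, for every $u\in\Gamma$. The polynomial $f_u$ equals $1$ at $u$ and vanishes on the rest of $\Gamma$, so $M_S(f_u)=0$ for all $u$. Every polynomial of degree less than $3D$ is a linear combination of the $f_u$. Thus $S$ is $3D$-null.

\paragraph{Proof of (ii).}
Let $S$ be $D$-null. Fix a chosen prime $m$ and a site $z\in\{0,\ldots,b-1\}^r$, and let
\[
f(x)=\prod_{s=1}^r\ \prod_{0\le y<b,\ y\ne z_s}(x_s-y).
\]
This polynomial has degree $r(b-1)<D$ and vanishes at all other sites. Neither $f(z)$ nor $Q/m$ is divisible by $m$. So~\eqref{eq:cong} shows that $m$ divides
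\[
\sum_{\ell:\,m_\ell=m,\ z_\ell=z}4^{h_\ell}\,\res_\ell(S).
\]
The exponents $h_\ell$ in this sum are distinct, so its absolute value is less than $b<m$. The sum is therefore zero. If some residual in it were nonzero, the one with the smallest exponent would be divisible by $4$, which is impossible. Hence all residuals vanish, and the formula is satisfiable.\qed

\subsection{Proof of Lemma~\ref{lem:knap}}

Set
\[
R=D^\gamma,\qquad\rho=R^{-40r},\qquad\delta=\rho^{3D},\qquad\epsilon=\rho^{10D}.
\]
Then $N\le R$ and $H\le R^D$, and all points of the system lie in $[0,R]^r$.

\paragraph{The sizes.}
For $i=(j,\beta)$, let $y_i=\rho(q_j+\delta w_ie_1)$. Note that $\|y_i\|_\infty\le2\rho R$. Define independent steps $\bY_i\in\Z^r$ by
\[
\Pr[\bY_i=e_s]=\Pr[\bY_i=-e_s]=\frac1{8r}-\frac{y_{i,s}}2,
\qquad
\Pr[\bY_i=0]=\frac34+\sum_sy_{i,s}.
\]
Item $i$ has size $\bX_i=a_0+\ip{a}{\bY_i}\in A$, where $a=(a_1,\ldots,a_r)$. Write $\bW_S=\sum_{i\in S}\bY_i$.

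The characteristic function of $\bY_i$ is $\phi_0(\theta)\,(1+\ip{y_i}{\omega(\theta)})$, where
\[
\phi_0(\theta)=1-\frac1{4r}\sum_s(1-\cos\theta_s)\in[\tfrac12,1],
\qquad
\omega_s(\theta)=\frac{1-\cos\theta_s}{\phi_0(\theta)}\in[0,4].
\]

\paragraph{The capacity.}
Every nonzero $x\in\Z^r$ with $\|x\|_\infty\le N$ satisfies $|\ip{a}{x}|\ge2^{-D}$. For the algebraic cross this follows from Fact~\ref{fact:liouville}. For the integer cross, $\ip{a}{x}$ is a nonzero integer. Choose a rational $C$ of bit length $O(D)$ with
\[
Na_0-2^{-D}<C\le Na_0-2^{-D-1}.
\]
Since $Na_0\le D^{O(1)}$, we also have $(1+\epsilon)C<Na_0$. So a set $S$ of $N$ items exceeds either capacity exactly when $\ip{a}{\bW_S}\ge0$. Equality holds here only if $\bW_S=0$. By symmetry,
\begin{equation}\label{eq:overflow}
\Pr[\bX_S>C]=\Pr[\bX_S>(1+\epsilon)C]=\tfrac12+\tfrac12\Pr[\bW_S=0]\qquad\text{if }|S|=N.
\end{equation}

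\paragraph{The profits.}
Let $\mathcal{U}=\{\omega\in\mathbb{C}^r:\|\omega\|_\infty\le1/(\rho R^3)\}$, which contains $[0,4]^r$. On $\mathcal{U}$ we have $|\ip{y_i}{\omega}|\le2r/R^2$, and $|\rho\ip{q}{\omega}|\le r/R^2$ for $q\in[0,R]^r$. The following functions are therefore analytic on $\mathcal{U}$:
\[
g_i(\omega)=\log(1+\ip{y_i}{\omega}),\qquad
g_*(\omega)=\sum_{j=1}^N\log(1+\rho\ip{q_j}{\omega})+\rho\delta\omega_1\sum_z\frac{t(z)}{1+\rho\ip{z}{\omega}}.
\]
They satisfy $|g_i|\le4r/R^2$ and $|g_*|\le4r/R$. For $|S|=N$, put
\[
\Delta_S=\sum_{i\in S}g_i-g_*,
\]
so that $|\Delta_S|\le1$ on $\mathcal{U}$.

Define the positive linear functional
\[
\cI[f]=\E_\theta\Big[\phi_0(\theta)^N\,e^{g_*(\omega(\theta))}\,f(\omega(\theta))\Big].
\]
The weight multiplying $f$ lies between $\phi_0(\theta)^N/2$ and $2$.

Let $v_i$ be a multiple of $\epsilon/2$ within $\epsilon$ of $1+\cI[g_i]$. By Cauchy's estimate, $g_i$ and $g_*$ have bounded gradients on $[0,4]^r$. The integrand of $\cI[g_i]$ is thus $O(N)$-Lipschitz, and a Riemann sum computes $v_i$ in time $(N/\epsilon)^{O(1)}=D^{O(D)}$. We record that
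\begin{equation}\label{eq:profit}
|v_i-1|\le\frac1{10N},
\qquad
\big|v(S)-N-\cI[g_*]-\cI[\Delta_S]\big|\le N\epsilon\quad\text{if }|S|=N.
\end{equation}

\paragraph{The penalty.}
For $|S|=N$, Fourier inversion gives $\Pr[\bW_S=0]=\cI[e^{\Delta_S}]$. Define
\[
\Xi(S)=\Pr[\bW_S=0]-\cI[1]-\cI[\Delta_S].
\]
Since $x^2/3\le e^x-1-x\le x^2$ on $[-1,1]$,
\begin{equation}\label{eq:convex}
\tfrac13\,\cI[\Delta_S^2]\le\Xi(S)\le\cI[\Delta_S^2].
\end{equation}
The lemma rests on three claims.

\begin{claim}\label{clm:complete}
If $S$ is a $3D$-null transversal, then $\Xi(S)\le\rho^{11D}$.
\end{claim}

\begin{claim}\label{clm:sound}
If $|S|=N$ and $S$ is not $D$-null, then $\Xi(S)\ge\rho^{9D}$.
\end{claim}

\begin{claim}\label{clm:count}
If $|S|>N$ and $|S^*|=N$, then $\Pr[\bX_S>(1+\epsilon)C]>\Pr[\bX_{S^*}>C]+2\epsilon$.
\end{claim}

We first deduce the lemma. Let $S^*$ be a $3D$-null transversal. Let $p$ be the least multiple of $\epsilon$ with $p\ge\Pr[\bX_{S^*}>C]$, and let $S$ be an $\epsilon$-relaxed solution for this $p$. Then
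\[
\Pr[\bX_S>(1+\epsilon)C]\le\Pr[\bX_{S^*}>C]+2\epsilon,
\qquad
v(S)\ge(1-\epsilon)v(S^*)\ge v(S^*)-2N\epsilon.
\]
Claim~\ref{clm:count} gives $|S|\le N$. By~\eqref{eq:profit}, $v(S^*)\ge N-0.1$, while fewer than $N$ items earn at most $N-0.9$. Hence $|S|=N$.

Now~\eqref{eq:overflow} gives $\Pr[\bW_S=0]\le\Pr[\bW_{S^*}=0]+4\epsilon$, and~\eqref{eq:profit} gives $\cI[\Delta_S]\ge\cI[\Delta_{S^*}]-4N\epsilon$. With Claim~\ref{clm:complete} we obtain
\[
\Xi(S)\le\rho^{11D}+4(N+1)\rho^{10D}<\rho^{9D}.
\]
By Claim~\ref{clm:sound}, $S$ is $D$-null, as required.

It remains to prove the claims. The first two use an expansion of $\Delta_S$. For $i=(j,\beta)$ we can write
\[
g_i=\log(1+\rho\ip{q_j}{\omega})+\log(1+\kappa_i),
\qquad
\kappa_i=\frac{\rho\delta w_i\omega_1}{1+\rho\ip{q_j}{\omega}}.
\]
On $\mathcal{U}$ we have $|\kappa_i|\le\delta|w_i|\le1/2$, and so $|\log(1+\kappa_i)-\kappa_i|\le\delta^2w_i^2$. Let $n_j\in\{0,1,2\}$ be the number of elements of $S$ in pair $j$. Expanding the denominators as geometric series gives
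\begin{equation}\label{eq:expand}
\Delta_S(\omega)=\sum_j(n_j-1)\log(1+\rho\ip{q_j}{\omega})
+\rho\delta\omega_1\sum_{d\ge0}(-\rho)^dM_S\big(\ip{x}{\omega}^d\big)+\mathrm{Err}(\omega).
\end{equation}
Here $M_S$ acts on the variable $x$. The function $\mathrm{Err}$ is analytic, and $|\mathrm{Err}|\le\delta^2H^2\le\rho^{6D}R^{2D}$ on $\mathcal{U}$.

\begin{proofof}{Claim~\ref{clm:complete}}
The first sum in~\eqref{eq:expand} vanishes, and so do the terms of the second sum with $d<3D$. For $\omega\in[0,4]^r$ we have $|M_S(\ip{x}{\omega}^d)|\le H(4rR)^d\le R^DR^{2d}$. Hence
\[
|\Delta_S(\omega)|\le8\rho\,\delta R^D(\rho R^2)^{3D}+\rho^{6D}R^{2D}\le\rho^{6D}R^{7D}.
\]
By~\eqref{eq:convex}, $\Xi(S)\le2\rho^{12D}R^{14D}\le\rho^{11D}$.
\end{proofof}

\begin{proofof}{Claim~\ref{clm:sound}}
We find a large Taylor coefficient of $\Delta_S$, deduce that $\Delta_S$ is large on a set of noticeable volume, and then integrate.

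\emph{Step 1: a large coefficient.}
Choose a monomial $x^\alpha$ of degree $d<D$ with $M_S(x^\alpha)\ne0$. The two sums in~\eqref{eq:expand} contribute
\[
\rho^{d+1}\Big(\frac{u}{d+1}+\delta u'\Big)
\]
to the coefficient of $\omega^{\alpha+e_1}$. Here $u$ is an integer, and $u'=(-1)^d\binom d\alpha M_S(x^\alpha)$ is a nonzero integer. We have $|u'|\le r^DHR^D\le R^{3D}$, so $\delta|u'|\le1/(2D)$.

If $u=0$, the expression in parentheses has absolute value at least $\delta$. If $u\ne0$, its absolute value is at least $1/(2D)\ge\delta$. In both cases the contribution has absolute value at least $\rho^D\delta=\rho^{4D}$. By Cauchy's estimate on the unit polydisc, every coefficient of $\mathrm{Err}$ is at most $\rho^{6D}R^{2D}$ in absolute value. So $\Delta_S$ has a coefficient of degree at most $D$ and absolute value at least $\rho^{4D}/2$.

\emph{Step 2: many large values.}
Let $P$ consist of the terms of the Taylor series of $\Delta_S$ of total degree less than $6D$. For $\omega\in[0,4]^r$, the function $\zeta\mapsto\Delta_S(\zeta\omega)$ is bounded by $1$ on the disc $|\zeta|\le1/(4\rho R^3)$. Cauchy's estimate gives
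\begin{equation}\label{eq:trunc}
|\Delta_S(\omega)-P(\omega)|\le\sum_{d\ge6D}(4\rho R^3)^d\le\rho^{6D}R^{24D}\le\rho^{4D}R^{-56rD}.
\end{equation}

Put $h=R^{-2}$. For each $\omega^0\in[0,h)^r$, the grid $\omega^0+h\{0,\ldots,6D-1\}^r$ lies in $[0,1/R]^r$, and $P$ is determined by interpolation on it. Each of the $(6D)^r$ Lagrange polynomials of this grid is a product of $r(6D-1)$ linear factors. The coefficients of each factor have absolute values summing to at most $2/h$. So every coefficient of $P$ is at most $(2/h)^{6rD}\le R^{18rD}$ times the maximum of $|P|$ on the grid.

By Step~1, each such grid contains a point where $|P|\ge\rho^{4D}R^{-18rD}/2$. By~\eqref{eq:trunc}, that point belongs to
\[
\mathcal{E}=\big\{\omega\in[0,1/R]^r:|\Delta_S(\omega)|\ge\rho^{4D}R^{-19rD}\big\}.
\]
Integrating over $\omega^0$ shows that $\mathcal{E}$ has volume at least $h^r=R^{-2r}$.

\emph{Step 3: back to the torus.}
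The definitions give the identity
\[
\phi_0(\theta)=\Big(1+\frac1{4r}\sum_s\omega_s(\theta)\Big)^{-1}.
\]
Every $\omega\in[0,1/R]^r$ equals $\omega(\theta)$ for some $\theta$: take $1-\cos\theta_s=\omega_s/(1+\frac1{4r}\sum_{s'}\omega_{s'})$. The map $\theta\mapsto\omega(\theta)$ is $O(1)$-Lipschitz, so the preimage of $\mathcal{E}$ has volume $\Omega(R^{-2r})$. On this preimage the identity gives $\phi_0^N\ge(1+1/(4R))^{-N}\ge1/2$. By~\eqref{eq:convex},
\[
\Xi(S)\ge\Omega(R^{-2r})\cdot\rho^{8D}R^{-38rD}\ge\rho^{8D}R^{-40rD}=\rho^{9D}.
\]
\end{proofof}

\begin{proofof}{Claim~\ref{clm:count}}
Let $\bW$ be a sum of $N$ independent steps with characteristic function $\phi_0$, and let $\sigma=\Pr[\bW=0]$. Since $\Pr[\bW=x]=\E_\theta[\phi_0^N\cos\ip{\theta}{x}]$, the point $0$ is a mode of $\bW$. Thus $\sigma\ge(2N+1)^{-r}>10\epsilon$.

The function $\phi_0$ is positive and attains its maximum only at $\theta=0$. The density proportional to $\phi_0^N$ therefore concentrates at $0$ as $N$ grows, and so $\Pr[\bW=e_1]\ge0.9\sigma$.

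Each atom of $\bY_i$ is within a factor $1\pm8r\rho R$ of the corresponding atom of an unperturbed step. So for every set $S_0$ of $N$ items and every $x$,
\[
0.99\Pr[\bW=x]\le\Pr[\bW_{S_0}=x]\le1.01\Pr[\bW=x].
\]
In particular,~\eqref{eq:overflow} gives $\Pr[\bX_{S^*}>C]\le\frac12+0.505\sigma$.

Sizes are non-negative, so we may assume that $S=S_0\cup\{i\}$ with $|S_0|=N$. Then $\bX_S=(N+1)a_0+\ip{a}{\bW_S}$. This exceeds $(1+\epsilon)C$ whenever $\ip{a}{\bW_S}\ge-a_0$. By symmetry, that event has probability $\frac12+\frac12\Pr[|\ip{a}{\bW_S}|\le a_0]$. Since $a_s\le a_0$ for all $s$,
\[
\Pr[|\ip{a}{\bW_S}|\le a_0]\ge\Pr[\bW_{S_0}=0]+\Pr[\bW_{S_0}=e_1]\Pr[\bY_i=0]\ge0.99(1+0.9\cdot0.7)\sigma\ge1.5\sigma.
\]
The two overflow probabilities thus differ by at least $0.245\sigma>2\epsilon$.
\end{proofof}

\section{Proof of Theorem~\ref{thm:upper}}

Constants in this section may depend on $B$. Using the given bijection, regard the size of item $i$ as a random point $\bY_i$ of $B$. The total size of a set is then determined by its cardinality and the sum of its points.

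Partition the items into $k$ \emph{classes} according to their most likely value, breaking ties arbitrarily. For now, consider one class. Write $B=\{b_0,\ldots,b_{k-1}\}$, where $b_0$ is the most likely value, and let $p_{i,h}=\Pr[\bY_i=b_h]$. Then $p_{i,0}\ge1/k$. From here on, $h$ ranges over $[k-1]$ unless stated otherwise, and $p_i=(p_{i,h})_{h\in[k-1]}$.

Let $\bZ_S\in\Z^{k-1}$ count how many items of $S$ take each of the values $b_1,\ldots,b_{k-1}$. Its linear image $\bW_S=\sum_{i\in S}(\bY_i-b_0)$ lies in $\Z^r$. The characteristic function of $\bZ_S$ is
\[
\Phi_S(\tau)=\prod_{i\in S}(1+\ip{p_i}{u}),\qquad u_h=e^{\mathrm{i}\tau_h}-1.
\]
That of $\bW_S$ is obtained by substituting $\tau_h=\ip{\theta}{b_h-b_0}$.

\begin{definition}
Let $\lambda_h(S)=\sum_{i\in S}p_{i,h}$. A vector $s$ of $k-1$ positive integers is a \emph{scale} for $S$ if $|\lambda_h(S)-s_h|\le2$ for all $h$. Given $s$, put
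\[
U=\sum_hs_h|u_h|^2,\qquad\mu_i=\sum_h\frac{p_{i,h}^2}{s_h}.
\]
Item $i$ is \emph{$\eta$-light} if $\mu_i\le\eta^2$, and \emph{$\eta$-heavy} otherwise.
\end{definition}

\begin{fact}\label{fact:scale}
If $s$ is a scale for $S$, then
\[
|\Phi_S|\le e^4e^{-U/(2k)},\qquad|\ip{p_i}{u}|^2\le\mu_iU,\qquad\sum_{i\in S}\mu_i\le3k.
\]
In particular, at most $3k/\eta^2$ items of $S$ are $\eta$-heavy.
\end{fact}
\begin{proof}
With $\tau_0=0$,
\[
|1+\ip{p_i}{u}|^2=1-\sum_{0\le h<h'<k}p_{i,h}p_{i,h'}|e^{\mathrm{i}\tau_h}-e^{\mathrm{i}\tau_{h'}}|^2
\le\exp\Big(-\frac1k\sum_hp_{i,h}|u_h|^2\Big).
\]
Also $\sum_h\lambda_h(S)|u_h|^2\ge U-8k$. This gives the first bound. The second is the Cauchy--Schwarz inequality. The third follows from $\sum_{i\in S}p_{i,h}^2\le\lambda_h(S)\le3s_h$.
\end{proof}

We will also use that $|e^z-e^{z'}|\le|z-z'|$ when $z$ and $z'$ have non-positive real parts. The algorithm rests on three claims.

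\begin{claim}\label{clm:light}
Let $\eta=\epsilon^{k+5}$. Suppose that the disjoint unions $S=S_1\cup S_2$ and $S'=S_1\cup S_2'$ have a common scale, for which all items of $S_2$ and $S_2'$ are $\eta$-light. Suppose also that each of the sums $\sum_ip_{i,h}$ and $\sum_ip_{i,h}p_{i,h'}$ differs by at most $\eta$ between $S_2$ and $S_2'$. Then $\dtv(\bZ_S,\bZ_{S'})\le\epsilon$.
\end{claim}

\begin{claim}\label{clm:packing}
Let $M$ be large. Consider a family of sets $S$ with $|S|\le M$ whose sums $\bW_S$ are at pairwise total variation distance more than $1/M$. The family has at most $M^{O((\log M/\log\log M)^r)}$ members if $r\ge2$, and at most $M^{O(\log M)}$ members if $r=1$.
\end{claim}

\begin{claim}\label{clm:dp}
Given a list of items of the class and an integer $K$, let $M=\lceil(2K+2)/\epsilon\rceil$. In time polynomial in $n$ and in the bound of Claim~\ref{clm:packing}, one can compute a family $\mathcal{F}$ of subsets of the list with the following property. For every subset $S$ of the list with $|S|\le K$, there is an $S'\in\mathcal{F}$ with
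\[
|S'|=|S|,\qquad v(S')\ge v(S),\qquad\dtv(\bW_S,\bW_{S'})\le\epsilon.
\]
\end{claim}

\begin{proofof}{Theorem~\ref{thm:upper}}
It suffices to achieve overflow probability $p+2k\epsilon$ and then rescale $\epsilon$. Let $\eta=\epsilon^{k+5}$ and $K=\lfloor3k/\eta^2\rfloor$. The algorithm is as follows.
\begin{enumerate}
\item For each class and each $s\in[n+1]^{k-1}$:
\begin{enumerate}
\item Apply Claim~\ref{clm:dp} to the $\eta$-heavy items of the class.
\item For each $\eta$-light item, round the numbers $p_{i,h}$ and $p_{i,h}p_{i,h'}$ down to multiples of $\eta/n$. For each cardinality and each attainable vector of rounded sums, find a most profitable set of light items. This is the usual dynamic program for multidimensional knapsack.
\item Record each union of a set from (a) and a set from (b) as a candidate for the class.
\end{enumerate}
\item For each union of one candidate per class, compute the overflow probability exactly by convolution. The total size takes at most $(n+1)^k$ values.
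\item Output a most profitable union whose overflow probability is at most $p+2k\epsilon$.
\end{enumerate}
The table in Step~1(b) has $(n/\eta)^{O(k^2)}$ entries, and $M=\epsilon^{-O(1)}$. There are $k$ classes, so Claim~\ref{clm:packing} gives the stated running time.

For correctness, let $S$ be the part of an optimal solution that lies in one class. Take $s_h=1+\lfloor\lambda_h(S)\rfloor$, and split $S$ into its heavy part $S_1$ and its light part $S_2$. By Fact~\ref{fact:scale}, $|S_1|\le K$.

Step~1(b) finds a set $S_2'$ with the same cardinality and rounded sums as $S_2$, and with at least its profit. The true sums differ by at most $\eta$, so $s$ is also a scale for $S_1\cup S_2'$. By Claim~\ref{clm:light}, replacing $S_2$ by $S_2'$ changes the distribution of the total size by at most $\epsilon$. Replacing $S_1$ by the set from Claim~\ref{clm:dp} changes it by at most another $\epsilon$. Doing this in every class yields a union of candidates with profit at least $\mathsf{OPT}$ and overflow probability at most $p+2k\epsilon$.
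\end{proofof}

\begin{proofof}{Claim~\ref{clm:light}}
Let $T=\eta^{-1/3}$. Where $U>T$, both $|\Phi_S|$ and $|\Phi_{S'}|$ are $O(\sqrt\eta)$ by Fact~\ref{fact:scale}.

Where $U\le T$, each light item has $|\ip{p_i}{u}|\le\eta\sqrt T\le1/2$. Replace $\log(1+\ip{p_i}{u})$ by $\ip{p_i}{u}-\ip{p_i}{u}^2/2$. Summed over $S_2$ or over $S_2'$, the error is at most
\[
\sum_i|\ip{p_i}{u}|^3\le\eta\sqrt T\cdot3kT=3k\sqrt\eta.
\]
By hypothesis, the two resulting quadratic expressions differ by $O(\eta)$. Hence $|\Phi_S-\Phi_{S'}|=O(\sqrt\eta)$ everywhere.

Since $|u_h|\ge2|\tau_h|/\pi$, Fact~\ref{fact:scale} also gives $\E_\tau|\Phi_S-\Phi_{S'}|=O(\prod_hs_h^{-1/2})$. By Parseval's identity, the squared $\ell_2$ distance between the distributions of $\bZ_S$ and $\bZ_{S'}$ is $O(\sqrt\eta\prod_hs_h^{-1/2})$.

Coordinate $h$ of either vector has mean within $2$ of $s_h$ and variance at most $3s_h$. By Chebyshev's inequality, a box with $O(\epsilon^{-k/2}\prod_hs_h^{1/2})$ lattice points carries all but $\epsilon/2$ of each distribution. The Cauchy--Schwarz inequality on this box gives
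\[
\dtv(\bZ_S,\bZ_{S'})\le\epsilon/2+O\big((\epsilon^{-k/2}\sqrt\eta)^{1/2}\big)=\epsilon/2+O(\epsilon^{5/4})\le\epsilon.
\]
\end{proofof}

\begin{proofof}{Claim~\ref{clm:packing}}
All the sums take values in one set of at most $(M+1)^{k-1}$ points. Put $\zeta=M^{-k-1}$. By Fourier inversion, two sums whose characteristic functions differ by at most $\zeta$ everywhere are within distance $1/M$. We assign to each $S$ a short description that determines the characteristic function to this accuracy.

Choose $T=O(\log M)$ with $e^4e^{-T/(2k)}\le\zeta/2$. Let $G=2$ if $r=1$, and $G=(\log M)^{1/4}$ if $r\ge2$. Put $\eta=1/(G\sqrt T)$, and choose $J=O(\log M/\log G)$ with $MG^{-J}\le\zeta/8$. The description of $S$ has three parts.
\begin{enumerate}
\item The scale $s_h=1+\lfloor\lambda_h(S)\rfloor$. There are $M^{O(1)}$ possibilities.
\item The list of the vectors $p_i$ of the $\eta$-heavy items of $S$, rounded down to multiples of $\zeta/(8kM)$. There are at most $3kG^2T$ such items, and so $M^{O(G^2\log M)}$ possibilities.
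\item The rounded coefficients of the trigonometric polynomial
\[
P_S(\theta)=\sum_{\text{light }i\in S}\ \sum_{j=1}^J\frac{(-1)^{j-1}}j\Big(\sum_hp_{i,h}\big(e^{\mathrm{i}\ip{\theta}{b_h-b_0}}-1\big)\Big)^j.
\]
Its frequencies lie in a fixed cube of $\Z^r$ with $F=O(J^r)$ points. Its coefficients are real, with absolute value at most $M2^{J+1}=M^{O(1)}$. We round them down to multiples of $\zeta/(4F)$. There are $M^{O(J^r)}$ possibilities.
\end{enumerate}

Consider two sets with the same description. Where $U>T$, both characteristic functions have modulus at most $\zeta/2$.

Where $U\le T$, each light item has $|\ip{p_i}{u}|\le1/G$. The sum of $\log(1+\ip{p_i}{u})$ over the light items is then within $MG^{-J}\le\zeta/8$ of $P_S$. The two polynomials differ by at most $\zeta/4$, so the products over light items differ by at most $\zeta/2$. The products over heavy items have at most $M$ factors, each of modulus at most $1$, and corresponding factors differ by at most $\zeta/(4M)$. So these products differ by at most $\zeta/4$.

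In both regions the characteristic functions differ by at most $\zeta$. Members of the family therefore have distinct descriptions, and there are $M^{O(G^2\log M+J^r)}$ descriptions. For $r=1$ the exponent is $O(\log M)$. For $r\ge2$ it is $O(\log^{3/2}M+(\log M/\log\log M)^r)$, and the second term dominates.
\end{proofof}

\begin{proofof}{Claim~\ref{clm:dp}}
We keep a list of distributions, called \emph{centers}, which is only ever extended. We also keep a table indexed by a cardinality and a center. To \emph{insert} a set $S$, compute the distribution of $\bW_S$ and find the first center within distance $1/M$ of it. If there is none, add this distribution as a new center. Store $S$ at the position given by $|S|$ and that center, unless a set of at least the same profit is already there.

Number the items of the list $1,2,\ldots$, and start by inserting the empty set. In round $i$, insert $S'\cup\{i\}$ for every set $S'$ with $|S'|<K$ that was stored at the start of the round. The centers are at pairwise distance more than $1/M$, so Claim~\ref{clm:packing} bounds their number. This gives the running time.

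We show by induction that after round $i$ the following holds for every $S\subseteq[i]$ with $|S|\le K$. Some position with cardinality $|S|$ has its center within $(2|S|+1)/M$ of $\bW_S$ and stores a set of profit at least $v(S)$.

This holds for the empty set at the start. For $i\notin S$ it persists, because stored profits never decrease. For $i\in S$, let $S'$ be the set stored at the start of the round at the position for $S\setminus\{i\}$. Its sum is within $2|S|/M$ of $\bW_{S\setminus\{i\}}$. So the sum of $S'\cup\{i\}$ is within $2|S|/M$ of $\bW_S$, and its center is within $(2|S|+1)/M$. Its profit is at least $v(S)$, which completes the induction.

Let $\mathcal{F}$ consist of the sets stored at the end. Each is within $1/M$ of its center, and $(2K+2)/M\le\epsilon$.
\end{proofof}

\end{document}
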